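\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Optimal Adaptation Time for Asynchronous Renewal Systems that Share a Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $N$ servers that work through separate streams of random tasks and share one concave utility of their pooled reward rate. Decisions affect task durations, so the servers have no common renewal times. Earlier algorithms either treat one server or need the task statistics. We give a decentralized algorithm that needs no statistics and comes within $\epsilon$ of optimality on every i.i.d. time interval of length at least a constant times $\log(2\kappa)/\epsilon^2$, where $\kappa$ is the ratio of the longest duration to the shortest. The constant does not depend on the number of servers, rewards, or processing options. The order $1/\epsilon^2$ is optimal for every $N$. The main tool is a rule that lets a renewal system follow arbitrary time-varying prices with small regret on every interval. We prove that the logarithmic dependence of this regret on $\kappa$ is necessary.
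\end{abstract}

\section{Introduction}

Let $N$ and $n$ be positive integers. There are $N$ servers, and each works without pause through its own stream of tasks. When server $s$ begins its $k$th task, it is shown a random matrix $M_s[k]$ with finitely many rows. Each row $(T,R)$ lists a duration $T>0$ and a reward vector $R\in\mathbb{R}^n$. The server picks a row $(T_s[k],R_s[k])$ and is then busy for time $T_s[k]$.

The case $N=1$ is the renewal system of Neely \cite{neely-utility}. That work maximizes a concave utility $\psi$ of the reward per unit time. Its algorithm comes within $O(\epsilon)$ of optimality over any $1/\epsilon^2$ consecutive i.i.d. tasks, whatever happened before them. We ask whether this speed survives when several such systems share the utility.

\subsection{Example task matrices}

Take $N=n=2$ and $\psi(y)=\min\{y_1,y_2\}$. Suppose the servers always see
$$ M_1=\left[\begin{array}{ccc}1&1&0\\0.5&0.1&0.1\end{array}\right],\qquad
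M_2=\left[\begin{array}{ccc}1&0&1\\0.5&0.1&0.1\end{array}\right]$$
where the first column is the duration. A server that maximizes the utility of its own rate uses the second row and obtains $0.2$. If both use the first row, their average rate is $(0.5,0.5)$. Hence separate copies of a single-server algorithm do not solve the problem.

\subsection{Time average reward}

Let $y_s(t)=R_s[k]/T_s[k]$ while server $s$ works on task $k$. The pooled rate and its average over an interval $[a,a+\tau)$ are
$$ y(t)=\frac1N\sum_{s=1}^N y_s(t),\qquad \overline y=\frac1\tau\int_a^{a+\tau}y(t)\,dt $$
In terms of per-task averages, $\overline y$ is a sum of ratios with $N$ different denominators. The analysis in \cite{neely-utility} relies on a common denominator. Since servers complete different numbers of tasks, we measure adaptation in clock time.

\subsection{Optimal utility and adaptation time}

Call an interval an \emph{i.i.d. block} if the tasks that server $s$ starts in it are fresh draws from some law $\mu_s$. The laws can differ between servers. Neither the laws nor the endpoints are known. Let $\psi^*$ be the best long-run utility for these laws. An algorithm has \emph{adaptation time} $\tau_\epsilon$ if
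\begin{equation}\label{eq:goal}
\expect{\psi(\overline y)}\geq\psi^*-\epsilon
\end{equation}
on every i.i.d. block of length at least $\tau_\epsilon$. By Jensen's inequality, \eqref{eq:goal} implies the same bound on $\psi(\expect{\overline y})$.

Suppose durations lie in $[t_{min},t_{max}]$, and put $\kappa=t_{max}/t_{min}$. Under the normalization of Section \ref{sec:model}, we prove the following.
\begin{itemize}
\item There is a decentralized algorithm with adaptation time $O(t_{max}\log(2\kappa)/\epsilon^2)$ (Theorem \ref{thm:block}). A variant achieves $O(t_{max}\log(2/\epsilon)/\epsilon^2)$ for all $\kappa$ (Theorem \ref{thm:free}).
\item For every $N$ and every $\kappa\geq2$, any algorithm needs time $\Omega(t_{max}/\epsilon^2)$ (Theorem \ref{thm:lower}).
\item One server can follow arbitrary time-varying prices with regret $O(\epsilon\tau+t_{max}\log(2\kappa)/\epsilon)$ on every interval of length $\tau$ (Theorem \ref{thm:price}). The logarithm in this guarantee is necessary (Theorem \ref{thm:log}).
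\end{itemize}

\subsection{Prior work}

Renewal optimization with a drift-plus-penalty ratio is developed in \cite{neely-tac}. For one server with unknown statistics, \cite{neely-jmlr} establishes the optimal convergence time $\Theta(1/\epsilon^2)$. Adaptation time of the same order is obtained with time average constraints in \cite{neely-adaptive} and with a concave utility in \cite{neely-utility}. A related accept-or-reject problem is analyzed in clock time in \cite{boursier}. These bounds depend polynomially on $1/t_{min}$ or on the task arrival rate.

The closest work on several servers is by Wei and Neely \cite{wei-neely}. They coordinate asynchronous renewal systems through a common multiplier and obtain convergence time $O(1/\epsilon^2)$. Each system there minimizes a ratio of expectations, so it must know those expectations. We keep their architecture and remove this requirement. Our coordinator uses the auxiliary variable method of \cite{sno}\cite{neely-utility}. The idea of a queue that compares actual durations with planned durations is from \cite{neely-adaptive}. Our server adds a vector version of that queue and learns the planned duration in a different way.

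Several devices come from online learning: projected gradient steps \cite{zinkevich}, linear multiplicative updates \cite{prod}, learning rates matched to scales \cite{multiscale}, keeping weights away from zero \cite{herbster}, exploration bonuses \cite{auer}, and implicit exploration \cite{neu}. Vanishing regret is impossible in general for games with variable stage durations \cite{mannor-shimkin}. Theorem \ref{thm:price} is consistent with this because its benchmark has a fixed mean duration and mean reward vector. Theorem \ref{thm:log} is related in spirit to the limits on interval regret for bandits in \cite{daniely}.

\subsection{Notation}

Norms are Euclidean, $B$ is the closed unit ball of $\mathbb{R}^n$, and $\Pi_C$ is projection onto $C$. Write $[x]_l^u$ for projection onto $[l,u]$, and $x^-=\max\{-x,0\}$. Unmarked logarithms are natural. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ in our results are absolute. Numerical constants are not optimized.

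\section{Preliminaries}

\subsection{Projected steps}

\begin{lem}\label{lem:step}
Let $C$ be closed and convex, $v\in C$, $\eta>0$, and $x'=\Pi_C(x+\eta g)$. Then
$$\frac{\norm{x'-v}^2-\norm{x-v}^2}{2\eta}\leq g^\top(x-v)+\frac\eta2\norm g^2$$
\end{lem}

This standard fact follows by expanding $\norm{x'-v}^2\leq\norm{x+\eta g-v}^2$.

\subsection{A logarithmic inequality}

\begin{lem}\label{lem:log}
Fix $t^*>0$, $h>0$, $d\leq3$, and $0<u\leq1/200$. Put $b=u/(h+6u)$ and $\rho=t^*/h$. Suppose a random variable $Y$ satisfies
$$|Y|\leq3,\qquad \expect Y\geq t^*d,\qquad \expect{Y^-}\leq3t^*$$
Then
$$\expect{\log\big(1+b(Y+320u)\big)}\geq\rho ud+bu(160-45\rho)$$
\end{lem}

\begin{IEEEproof}
Since $b\leq1/6$, we have $|bY|\leq1/2$ and $1+b(Y+320u)\leq2$. The logarithm has slope at least $1/2$ on $(0,2]$, and $\log(1+x)\geq x-x^2$ for $x\geq-1/2$. Therefore
\begin{equation}\label{eq:log1}
\log\big(1+b(Y+320u)\big)\geq bY-b^2Y^2+160bu
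\end{equation}
Using $Y^2\leq3|Y|=3Y+6Y^-$ gives
\begin{align*}
\expect{bY-b^2Y^2}&\geq b(1-3b)\expect Y-18b^2t^*\\
&\overset{(a)}{\geq} bt^*d-27b^2t^*\\
&\overset{(b)}{\geq}\rho ud-18\rho bu-27\rho bu
\end{align*}
where (a) uses $\expect Y\geq t^*d$ and $d\leq3$; (b) uses $bt^*=\rho u(1-6b)\leq\rho u$ and $d\leq3$. Combine this with \eqref{eq:log1}.
\end{IEEEproof}

\section{Problem formulation}\label{sec:model}

\subsection{Boundedness assumptions}

Choose units so that $t_{max}=1$ and every row satisfies
$$1/\kappa\leq T\leq1,\qquad\norm R\leq T$$
All reward rates then lie in $B$. Section \ref{sec:free} weakens the lower bound to $T>0$.

\subsection{Utility function}

The function $\psi:B\rightarrow\mathbb{R}$ is concave and $1$-Lipschitz. It need not be smooth or monotone. After scaling, this includes the utilities of \cite{neely-utility}. Indeed, a concave $1$-Lipschitz function on a box $\Theta$ has the concave $1$-Lipschitz extension $y\mapsto\max_{\theta\in\Theta}\{\psi(\theta)-\norm{y-\theta}\}$.

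\subsection{Stochastic model}

For a law $\mu$ on matrices, let $\Gamma(\mu)$ be the convex set of expectations $\expect{(T,R)}$ produced by randomized row selection rules. Let $H_s[k]$ be the history of all tasks, at all servers, that start strictly before task $k$ of server $s$. This history determines the starting time of that task.

A point $(t^*,r^*)$ is \emph{available} on a task if it belongs to $\Gamma(\mu)$, where $\mu$ is the conditional law of the task matrix given its history. Formally, an interval is an i.i.d. block if this conditional law equals $\mu_s$ for every task that server $s$ starts in the interval. Laws outside the block are arbitrary. Define
\begin{equation}\label{eq:opt}
\psi^*=\sup\left\{\psi\left(\frac1N\sum_{s=1}^N\frac{r_s}{t_s}\right):(t_s,r_s)\in\Gamma(\mu_s)\mbox{ for all }s\right\}
\end{equation}
No causal algorithm can beat this value by more than $O(1/\tau)$ on a block of length $\tau$. To see this, note that the expected sum of the rows chosen by server $s$ is a positive multiple of a point in the closure of $\Gamma(\mu_s)$. Its first entry is $\tau+O(1)$. Thus $\expect{\overline y}$ is within $O(1/\tau)$ of a rate allowed in \eqref{eq:opt}, and Jensen's inequality applies.

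\section{Algorithm}

Fix a stepsize $0<\eta\leq10^{-3}$. All ties are broken by fixed measurable rules.

\subsection{The coordinator}

The coordinator keeps a virtual queue $Q[m]\in B$, with $Q[0]=0$. For each integer $m\geq0$ it chooses $\theta[m]\in B$ to maximize $\psi(\theta)-Q[m]^\top\theta$. At time $m+1$ it sets
\begin{equation}\label{eq:Q}
Q[m+1]=\Pi_B\big(Q[m]+\eta(\theta[m]-y[m])\big),\qquad y[m]=\int_m^{m+1}y(t)\,dt
\end{equation}
It broadcasts the \emph{price} $\lambda(t)=Q[\lfloor t\rfloor]$. Servers receive no other information about the utility or about each other.

\subsection{Server variables}

Fix one server and drop the index $s$. Let $\lambda[k]$ be the price when its task $k$ starts. The server has parameters $h\in(0,1]$ and $D\in\{0,1,2,\ldots\}$. Define duration scales and floors by
$$h_j=2^{-j}h,\qquad f_j=8^{-j}/4,\qquad j\in\{0,\ldots,D\}$$
The server stores virtual queues $X[k]\in B$ and $J[k]\in[-1,1]$, and weights $Z_j[k]\in[f_j,1]$. Their initial values in these sets are arbitrary.

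\subsection{Layered server rule}

On task $k$ the server does the following.
\begin{itemize}
\item Layer 1: Find the planned duration $w[k]>0$ that solves
\begin{equation}\label{eq:w}
\sum_{j=0}^DZ_j[k]\,b_j[k]=\eta,\qquad\mbox{where }b_j[k]=\frac{\eta w[k]}{h_j+6\eta w[k]}
\end{equation}
\item Layer 2: Set the threshold $p[k]=\lambda[k]^\top X[k]+J[k]$. Choose the row $(T[k],R[k])$ of $M[k]$ that maximizes $\lambda[k]^\top R-p[k]T$. Call the maximum $Y[k]$.
\item Layer 3: Update
\begin{align}
X[k+1]&=\Pi_B\big(X[k]+\eta(T[k]-w[k])\lambda[k]\big)\label{eq:X}\\
J[k+1]&=\big[J[k]+\eta(T[k]-w[k])\big]_{-1}^1\label{eq:J}\\
Z_j[k+1]&=\Big[Z_j[k]\big(1+b_j[k](Y[k]+320\eta w[k])\big)\Big]_{f_j}^1\label{eq:Z}
\end{align}
\end{itemize}
The sum in \eqref{eq:w} is continuous and strictly increasing in $w[k]$, and vanishes at $0$. At $w[k]=5h$, its $j=0$ term is at least $5\eta/(4+120\eta)>\eta$. Hence the solution is unique and
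\begin{equation}\label{eq:wbound}
0<w[k]\leq5
\end{equation}

\subsection{Discussion of the steps}

The threshold $p[k]$ is the value that the server places on a unit of time. If its target rate vector is $x^*$, the appropriate value is $\lambda[k]^\top x^*$. This number moves as fast as the price does, so a scalar queue alone would have a moving target. The vector $X[k]$ has the fixed target $x^*$.

When tasks run longer than planned, \eqref{eq:X}-\eqref{eq:J} push the threshold up, which favors shorter rows. When tasks are profitable at the threshold, \eqref{eq:Z} raises the weights, which shortens the plan. Using one weight per duration scale is what makes the dependence on $\kappa$ logarithmic. Apart from row selection, a task requires $O(n+D)$ arithmetic operations and the solution of one monotone scalar equation.

\subsection{Key inequalities}

Suppose $(t^*,r^*)$ is available on task $k$. Put $x^*=r^*/t^*\in B$ and $d[k]=\lambda[k]^\top x^*-p[k]$. Since $|p[k]|\leq2$, we have $|d[k]|\leq3$ and $|Y[k]|\leq3$. Define the \emph{regret} of the task by
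\begin{equation}\label{eq:reg}
e[k]=\lambda[k]^\top(x^*T[k]-R[k])=d[k]T[k]-Y[k]
\end{equation}
Let $(T^*,R^*)$ be a randomized row of $M[k]$ with conditional mean $(t^*,r^*)$. Layer 2 ensures
$$Y[k]\geq\lambda[k]^\top R^*-p[k]T^*\geq-3T^*$$
Taking conditional expectations gives
\begin{equation}\label{eq:key}
\expect{Y[k]\,|\,H[k]}\geq t^*d[k],\qquad\expect{Y[k]^-\,|\,H[k]}\leq3t^*
\end{equation}

\section{Performance analysis}

The first theorem concerns one server. Its prices need not come from \eqref{eq:Q}. They can be chosen by an adversary who sees the history.

\begin{thm}\label{thm:price}
Run the server rule with any $H[k]$-measurable prices $\lambda[k]\in B$. Fix $(t^*,r^*)$ with $h_D\leq t^*\leq h_0$ and $\norm{r^*}\leq t^*$.

(a) There is a function $V[k]$ of the server state, with $0\leq V[k]\leq4(D+2)/\eta$, such that whenever $(t^*,r^*)$ is available on task $k$,
\begin{equation}\label{eq:drift}
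\expect{e[k]+V[k+1]-V[k]\,|\,H[k]}\leq326\eta\,\expect{T[k]\,|\,H[k]}
\end{equation}

(b) Let $\mathcal I$ be a random set of consecutive tasks on which $(t^*,r^*)$ is available. Suppose $\expect{|\mathcal I|}<\infty$ and each event $\{k\in\mathcal I\}$ is determined by $H[k]$. Then
\begin{equation}\label{eq:regret}
\expect{\sum_{k\in\mathcal I}e[k]}\leq326\eta\,\expect{\sum_{k\in\mathcal I}T[k]}+\frac{4(D+2)}\eta
\end{equation}
\end{thm}

\begin{IEEEproof}
We first choose target weights. Put $\rho_j=t^*/h_j$, so $\rho_j\leq2^j$. Let $i$ be the smallest index with $\rho_i\geq1$. Then $\rho_i<2$. Set $z_j=f_j$ for $j\neq i$, and define $z_i$ by
\begin{equation}\label{eq:z}
\sum_{j=0}^Dz_j\rho_j=1
\end{equation}
Since $\sum_jf_j\rho_j\leq\frac14\sum_{j\geq0}4^{-j}=1/3$, we have $1/3\leq z_i\leq1$. Thus $z_j\in[f_j,1]$ for all $j$.

Define $V[k]=L[k]+\Phi[k]$, where
\begin{align*}
L[k]&=\frac1{2\eta}\Big(\norm{X[k]-x^*}^2+(J[k]+325\eta)^2\Big)\\
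\Phi[k]&=\frac1\eta\sum_{j=0}^D\big(Z_j[k]-z_j\log Z_j[k]\big)
\end{align*}
Both are nonnegative, and $L[k]\leq4/\eta$. Since $\sum_{j\geq0}f_j\log(1/f_j)<1/2$,
$$\eta\Phi[k]\leq(D+1)+\log(4\cdot8^D)+1/2\leq4(D+1)$$
This proves the bounds on $V[k]$.

Now fix $k$ and omit it from the notation. Apply Lemma \ref{lem:step} to \eqref{eq:X} with $v=x^*$ and to \eqref{eq:J} with $v=-325\eta$. By \eqref{eq:wbound} we have $(T-w)^2\leq T+5w$, so
\begin{equation}\label{eq:L}
L[k+1]-L[k]\leq(T-w)(325\eta-d)+\eta(T+5w)
\end{equation}

The function $Z\mapsto Z-z_j\log Z$ is convex on $(0,\infty)$ and is minimized at $z_j\in[f_j,1]$. The quantity projected in \eqref{eq:Z} is positive, so the projection cannot increase this function. Put $u=\eta w\leq1/200$. By \eqref{eq:w},
$$\Phi[k+1]-\Phi[k]\leq Y+320u-\frac1\eta\sum_jz_j\log\big(1+b_j(Y+320u)\big)$$
The values $w,d,b_j$ are determined by $H[k]$. In view of \eqref{eq:key}, Lemma \ref{lem:log} applies conditionally to each term. With \eqref{eq:z}, it gives
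$$\expect{\Phi[k+1]-\Phi[k]\,|\,H[k]}\leq\expect{Y\,|\,H[k]}+320\eta w-wd-w\sum_jz_jb_j(160-45\rho_j)$$
The last sum is nonnegative. Indeed, its $j=i$ term is at least $70b_i/3$. Also $b_j\leq2^jb_0\leq2^jb_i$, so the other terms total at least
$$-45b_i\sum_{j\geq0}4^jf_j=-45b_i/2$$
Therefore
\begin{equation}\label{eq:Phi}
\expect{\Phi[k+1]-\Phi[k]\,|\,H[k]}\leq\expect{Y\,|\,H[k]}+320\eta w-wd
\end{equation}
Add \eqref{eq:Phi} to the conditional expectations of \eqref{eq:reg} and \eqref{eq:L}. All terms containing $Y$, $d$, or $w$ cancel, and \eqref{eq:drift} remains.

For (b), multiply \eqref{eq:drift} by $1_{\{k\in\mathcal I\}}$, take expectations, and sum over $k$. The terms are bounded and $\expect{|\mathcal I|}<\infty$, so the sum and expectation can be exchanged. The differences of $V$ telescope.
\end{IEEEproof}

\subsection{Performance over a block of time}

We state the bounds for blocks with integer endpoints. Trimming any other block to integer endpoints changes $\overline y$ by at most $4/\tau$.

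\begin{thm}\label{thm:block}
Run the coordinator and all servers with $h=1$ and $D=\lceil\log_2\kappa\rceil$. On every i.i.d. block $[a,a+\tau)$,
\begin{equation}\label{eq:main}
\expect{\psi(\overline y)}\geq\psi^*-332\eta-\frac{4D+11}{\eta\tau}
\end{equation}
In particular, for $0<\epsilon\leq1$ the choice $\eta=\epsilon/1000$ gives adaptation time $O(\log(2\kappa)/\epsilon^2)$.
\end{thm}

\begin{IEEEproof}
Fix $(t_s^*,r_s^*)\in\Gamma(\mu_s)$ for each $s$. Put $x_s^*=r_s^*/t_s^*$ and $\theta^*=\frac1N\sum_sx_s^*$. Sums over $m$ below run from $a$ to $a+\tau-1$. Apply Lemma \ref{lem:step} to \eqref{eq:Q}, sum, and maximize over $v\in B$. This gives
\begin{equation}\label{eq:coord}
\Big\|\sum_m(\theta[m]-y[m])\Big\|\leq\sum_mQ[m]^\top(\theta[m]-y[m])+\frac2\eta+2\eta\tau
\end{equation}
Hence, on every sample path,
\begin{align}
\tau\psi(\overline y)&\overset{(a)}{\geq}\sum_m\psi(\theta[m])-\Big\|\sum_m(\theta[m]-y[m])\Big\|\nonumber\\
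&\overset{(b)}{\geq}\sum_m\Big(\psi(\theta^*)-Q[m]^\top(\theta^*-y[m])\Big)-\frac2\eta-2\eta\tau\nonumber\\
&=\tau\psi(\theta^*)-\frac1N\sum_{s=1}^N\int_a^{a+\tau}\lambda(t)^\top(x_s^*-y_s(t))\,dt-\frac2\eta-2\eta\tau\label{eq:path}
\end{align}
where (a) uses concavity and the Lipschitz property; (b) uses \eqref{eq:coord} and the choice of $\theta[m]$.

Let $\mathcal I_s$ be the set of tasks that server $s$ starts in the block. These tasks occupy an interval of length at most $\tau+1$, which differs from the block by at most one time unit at each end. During one task, the price differs from its starting value by at most $2\eta$. Since $\norm{x_s^*-y_s(t)}\leq2$,
\begin{equation}\label{eq:sync}
\int_a^{a+\tau}\lambda(t)^\top(x_s^*-y_s(t))\,dt\leq\sum_{k\in\mathcal I_s}e_s[k]+4\eta(\tau+1)+4
\end{equation}
The price at the start of a task depends only on tasks that started earlier. Thus Theorem \ref{thm:price}(b) applies to $\mathcal I_s$. The expectation of \eqref{eq:sync} is at most
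$$330\eta(\tau+1)+4+\frac{4(D+2)}{\eta}\leq330\eta\tau+\frac{4D+9}{\eta}$$
Substitute this into \eqref{eq:path} and take the supremum over the points $(t_s^*,r_s^*)$.
\end{IEEEproof}

The proof uses the i.i.d. assumption only to keep the points $(t_s^*,r_s^*)$ available. If the laws drift in any way that preserves these points, \eqref{eq:main} still holds with $\psi(\theta^*)$ in place of $\psi^*$.

\subsection{Removing the lower bound on durations}\label{sec:free}

Now assume only that $0<T\leq1$ and that finitely many tasks start in any bounded interval. Each server occasionally measures how fast it can work, and positions its scales accordingly.

Set $D=\lceil13\log_2(1/\eta)\rceil$ and divide time into periods of length $1/\eta$. Beginning with the first task that it starts in a period, the server runs a \emph{probe}: it picks the shortest row of each task until these durations total at least $1$. The variables $X,J,Z_j$ are frozen during a probe. Let $K$ be the number of tasks in the probe.

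The server stores a reference count $\hat K$, initially $1$. If $K/\hat K\notin[\eta^4,\eta^{-4}]$, it resets $\hat K$ to $K$. For the remaining tasks of the period it uses the server rule with
$$h=\min\{1,\eta^{-7}/\hat K\}$$

\begin{thm}\label{thm:free}
With this modification, every i.i.d. block satisfies
$$\expect{\psi(\overline y)}\geq\psi^*-O\left(\eta+\frac{\log(1/\eta)}{\eta\tau}\right)$$
Thus adaptation time $O(\log(2/\epsilon)/\epsilon^2)$ is achievable for every $N$, with no dependence on $\kappa$.
\end{thm}

\begin{IEEEproof}
By \eqref{eq:path}-\eqref{eq:sync}, it suffices to bound the expected regret of each server by $O(\eta\tau+D/\eta)$. Fix a server with block law $\mu$ and a point $(t^*,r^*)\in\Gamma(\mu)$. Let $(t^\circ,r^\circ)$ be the mean of the shortest row. Then $t^\circ>0$, and the expected number of tasks in the block is at most $(\tau+1)/t^\circ$.

We first replace the target by one with a duration not far above $t^\circ$. Define $t'$ and $x'$ by
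$$\frac1{t'}=\frac{1-\eta}{t^*}+\frac\eta{t^\circ},\qquad x'=(1-\eta)x^*+\eta\frac{r^\circ}{t^\circ}$$
The point $(t',t'x')$ is the convex combination of $(t^*,r^*)$ and $(t^\circ,r^\circ)$ with weights $(1-\eta)t'/t^*$ and $\eta t'/t^\circ$. It lies in $\Gamma(\mu)$ and satisfies
\begin{equation}\label{eq:tprime}
t^\circ\leq t'\leq\min\{1,t^\circ/\eta\}
\end{equation}
Since $\norm{x'-x^*}\leq2\eta$, the replacement changes total regret by at most $2\eta(\tau+1)$.

At most $\eta\tau$ periods lie entirely in the block. Call such a period \emph{typical} if its probe satisfies $\eta^2\leq Kt^\circ\leq\eta^{-2}$. A probe lasts at most $2$, so Wald's identity gives $t^\circ\expect K\leq2$. Hence $P[Kt^\circ>\eta^{-2}]\leq2\eta^2$. If $Kt^\circ<\eta^2$, the probe accumulates duration $1$ within $\lfloor\eta^2/t^\circ\rfloor$ tasks. By Markov's inequality, this has probability at most $\eta^2$. The number $W$ of atypical periods therefore satisfies $\expect W\leq3\eta^3\tau$.

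After a typical probe, $\eta^6\leq\hat Kt^\circ\leq\eta^{-6}$. It follows that
$$h_0\geq\min\{1,t^\circ/\eta\},\qquad h_D\leq\eta^6/\hat K\leq t^\circ$$
By \eqref{eq:tprime}, inequality \eqref{eq:drift} holds for the new target on every non-probe task of a typical period. Whether a task is of this kind is determined by its history.

The counts of two typical probes have ratio in $[\eta^4,\eta^{-4}]$. Thus a string of consecutive typical periods contains at most one reset. The typical periods consequently split into at most $2(W+1)$ runs with constant $h$, and $V$ telescopes on each run. The expected regret of their non-probe tasks is at most
$$326\eta(\tau+1)+2(1+3\eta^3\tau)\frac{4(D+2)}\eta=O(\eta\tau+D/\eta)$$
where we used $\eta(D+2)\leq1$.

All other tasks belong to probes, atypical periods, or the two incomplete periods. Their total duration is at most $2\eta\tau+(W+2)(1/\eta+1)$, which has expectation $O(\eta\tau+1/\eta)$. The regret of a task is at most twice its duration, so the proof is complete.
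\end{IEEEproof}

\section{Converse bounds}

Both converses allow randomized algorithms. They use Pinsker's inequality, which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.

\subsection{Adaptation time}

The first converse applies a two-point argument, in the manner of \cite{neely-jmlr}, to each server.

\begin{thm}\label{thm:lower}
Let $n=1$, $\psi(y)=y$, and $\kappa\geq2$. For every $N$, every integer $\tau\geq1$, and every causal algorithm, even a centralized one, there are laws $\mu_1,\ldots,\mu_N$ such that the i.i.d. block $[0,\tau)$ has
$$\psi^*-\expect{\psi(\overline y)}\geq\frac1{64\sqrt\tau}-\frac2\tau$$
Hence the adaptation time is $\Omega(1/\epsilon^2)$.
\end{thm}

\begin{IEEEproof}
Put $\delta=1/(4\sqrt\tau)$ and define laws $\mu_\pm$ as follows. With probability $1/2$, the task offers a short row $(1/2,0)$ and a long row $(1,0)$. Otherwise it has the single row $(1,\xi)$, where $\xi\in\{-1,1\}$ has mean $\pm2\delta$. Every rule earns mean reward $\pm\delta$ per task, and mean durations range over $[3/4,1]$. The optimal rates are $v_+=4\delta/3$ and $v_-=-\delta$.

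Call a decision \emph{wrong} if a choice is offered and the server takes the long row under $\mu_+$ or the short row under $\mu_-$. Direct calculation gives
\begin{equation}\label{eq:wrong}
\expect{v_\pm T[k]-R[k]\,|\,H[k]}\geq\frac\delta2P[\mbox{wrong}\,|\,H[k]]
\end{equation}

Give the servers independent uniform signs and independent task streams. Fix one server, and condition on the other streams and on the algorithm's randomness. Its $k$th decision is then a function of its own first $k$ matrices. The divergence between $\mu_+$ and $\mu_-$ is
$$\delta\log\frac{1+2\delta}{1-2\delta}\leq8\delta^2$$
For $k\leq\tau$, the two laws of the first $k-1$ matrices therefore have total variation distance at most $1/2$. Averaged over the sign, decision $k$ is wrong with probability at least $1/8$.

The first $\tau$ tasks all start in the block, and \eqref{eq:wrong} is nonnegative for later tasks. Their total expected regret is thus at least $\tau\delta/16=\sqrt\tau/64$. The part of the last task that overruns the block accounts for at most $2$. Average over the servers and choose the worst signs.
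\end{IEEEproof}

\subsection{The logarithm is necessary for following prices}

Say that a rule for one server has an \emph{$(\epsilon,A)$ guarantee} if
$$\expect{\sum_{k\in\mathcal I}e[k]}\leq\epsilon\tau+A$$
whenever $\mathcal I$ consists of the tasks started in a fixed interval of length $\tau$ and the target point is available on all of them. As in Theorem \ref{thm:price}, prices and conditional laws can depend on the history. That theorem provides $A=O(\log(2\kappa)/\epsilon)$.

\begin{thm}\label{thm:log}
Let $n=2$, $\kappa\geq16^5$, and $0<\epsilon\leq1/\kappa$. Every rule with an $(\epsilon,A)$ guarantee satisfies
$$A\geq\frac{\lfloor\log_{16}\kappa\rfloor-4}{10^5\,\epsilon}$$
\end{thm}

The proof first leads the rule to a time at which it cannot afford further losses. It then offers a sequence of shrinking premiums for working fast. Each premium is too small for the rule to tell, in time, whether working fast is safe.

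\begin{IEEEproof}
For convenience allow $\norm R\leq\sqrt2\,T$ and $\norm\lambda\leq\sqrt2$. Dividing rewards and prices by $\sqrt2$ shows that the rule has a $(2\epsilon,2A)$ guarantee in this setting.

Put $q=1/\kappa$. For $\beta\in[-\epsilon/q,0]$ define a law $\nu_\beta$ as follows. With probability $q$ the matrix has the single row $(1,\xi,q)$, where $\xi\in\{-1,1\}$ has mean $\beta$. Otherwise its rows are
$$(q,0,q),\qquad(1,0,q),\qquad(1,-1,q)$$
Prices have the form $(1,\alpha)$ with $\alpha\in[0,1]$. Call an environment \emph{admissible} if it chooses $(\alpha,\beta)$ for each task as a function of the history. Under any decision rule,
\begin{equation}\label{eq:gain}
\expect{\lambda[k]^\top R[k]\,|\,H[k]}\leq q(\alpha+\beta)
\end{equation}

\emph{Step 1: Choice of the past.} The point $(1,-\epsilon,q)$ belongs to every $\Gamma(\nu_\beta)$. It is obtained by taking the third row with probability $(\epsilon+q\beta)/(1-q)$ and the second row otherwise. Its value per unit time is at least $-\epsilon$ at every admissible price.

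Let $G(t)$ be the expected sum of $\lambda[k]^\top R[k]$ over tasks that start before time $t$. The guarantee implies $G(t)+3\epsilon t\geq-2A-1$ for all $t$ and all admissible environments. Choose an environment and a time $a$ for which this quantity is within $1$ of its infimum. Every admissible continuation from time $a$ then satisfies
\begin{equation}\label{eq:budget}
G(a+\tau)-G(a)\geq-3\epsilon\tau-1\qquad\forall\tau\geq0
\end{equation}

\emph{Step 2: The continuation.} Let $m=\lfloor\log_{16}\kappa\rfloor-4$. For $i\in\{1,\ldots,m\}$ define
$$g_i=\frac{16^iq}\epsilon,\qquad\tau_i=\frac{g_i}{48\epsilon},\qquad K_i=\left\lceil\frac{32g_i^2}q\right\rceil,\qquad\alpha_i=\frac{g_i}{qK_i}$$
These satisfy
$$16\leq g_i\leq\frac{16^{-4}}\epsilon,\qquad\tau_i\geq2,\qquad\frac1{64g_i}\leq\alpha_i\leq\frac1{32g_i}$$
Starting at time $a$, run consecutive stages of lengths $\tau_1,\ldots,\tau_m$, with $\beta=0$ throughout. The first $K_i$ tasks that start in stage $i$ have $\alpha=\alpha_i$. Any further tasks in that stage have $\alpha=0$. By \eqref{eq:gain}, stage $i$ adds at most $g_i$ to $G$. Let $F_i$ be the event that at least $K_i$ tasks start in stage $i$.

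\emph{Step 3: Proof that $P[F_i]\leq1/2$.} Modify the continuation by giving the first $K_i$ tasks of stage $i$ the parameter $\beta=-2\alpha_i$. This is admissible because $2\alpha_i\leq1/(16g_i)\leq\epsilon/q$. Write $P'$ for the resulting law. By \eqref{eq:gain}, stage $i$ now adds at most $-g_iP'[F_i]$ to $G$. Applying \eqref{eq:budget} at the end of that stage gives
$$g_iP'[F_i]\leq\sum_{j<i}g_j+3\epsilon\sum_{j\leq i}\tau_j+1\leq g_i\left(\frac1{15}+\frac1{15}+\frac1{16}\right)<\frac{g_i}4$$
The two environments differ in the conditional laws of at most $K_i$ matrices, and $\mathrm{KL}(\nu_\beta\|\nu_0)\leq q\beta^2$. The chain rule gives
$$\mathrm{KL}(P'\|P)\leq4qK_i\alpha_i^2=4g_i\alpha_i\leq1/8$$
Hence $P[F_i]\leq P'[F_i]+1/4\leq1/2$.

\emph{Step 4: Regret.} Return to the unmodified continuation. Always taking the shortest row gives the available point $t^*=q(2-q)$, $r^*=(0,q)$. Its value per unit time is at least $\alpha/2$. When $F_i$ fails, every task started in stage $i$ has $\alpha=\alpha_i$, and these tasks last at least $\tau_i-1\geq\tau_i/2$ in total. The expected value of the target in stage $i$ is therefore at least
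$$\frac12\cdot\frac{\alpha_i}2\cdot\frac{\tau_i}2\geq\frac1{24576\,\epsilon}$$
Apply the guarantee to the union of the stages:
$$2A\geq\frac m{24576\,\epsilon}-\sum_{i=1}^m(g_i+2\epsilon\tau_i)\geq\frac m{24576\,\epsilon}-\frac{10}9\cdot\frac{16^{-4}}\epsilon\geq\frac m{49152\,\epsilon}$$
This gives $A\geq m/(10^5\epsilon)$.
\end{IEEEproof}

\section{Conclusion}

Any number of asynchronous renewal systems can share a concave utility and adapt to unknown task distributions in time $\Theta(1/\epsilon^2)$ for each fixed $\kappa\geq2$. The constant is independent of the number of systems. One broadcast price suffices, because each server can follow arbitrary prices by making its threshold an affine function of the price. The transient cost of following prices has the exact order $\log(\kappa)/\epsilon$ for large $\kappa$ and $\epsilon\leq1/\kappa$.

One gap remains when $\kappa$ is allowed to grow. For the utility problem on i.i.d. blocks, our upper and lower bounds differ by a factor of order $\log\min\{2\kappa,2/\epsilon\}$. Theorem \ref{thm:log} shows that the price guarantee cannot be improved to remove this factor. It does not rule out a different method of coordination.

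\begin{thebibliography}{99}
\bibitem{neely-utility} M. J. Neely, ``Adaptive utility optimization for stochastic renewal systems,'' arXiv:2610.14297, 2026.
\bibitem{neely-tac} M. J. Neely, ``Dynamic optimization and learning for renewal systems,'' \emph{IEEE Transactions on Automatic Control}, 2013.
\bibitem{neely-jmlr} M. J. Neely, ``Fast learning for renewal optimization in online task scheduling,'' \emph{Journal of Machine Learning Research}, 2021.
\bibitem{neely-adaptive} M. J. Neely, ``Adaptive optimization for stochastic renewal systems,'' arXiv:2401.07170, 2024.
\bibitem{boursier} E. Boursier, T. Garrec, V. Perchet, and M. Scarsini, ``Making the most of your day: online learning for optimal allocation of time,'' \emph{NeurIPS}, 2021.
\bibitem{wei-neely} X. Wei and M. J. Neely, ``Asynchronous optimization over weakly coupled renewal systems,'' \emph{Stochastic Systems}, 2018.
\bibitem{sno} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
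\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' \emph{ICML}, 2003.
\bibitem{prod} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Machine Learning}, 2007.
\bibitem{multiscale} S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh, ``Multi-scale online learning: theory and applications to online auctions and pricing,'' \emph{Journal of Machine Learning Research}, 2019.
\bibitem{herbster} M. Herbster and M. K. Warmuth, ``Tracking the best linear predictor,'' \emph{Journal of Machine Learning Research}, 2001.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, 2002.
\bibitem{neu} G. Neu, ``Explore no more: improved high-probability regret bounds for non-stochastic bandits,'' \emph{NeurIPS}, 2015.
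\bibitem{mannor-shimkin} S. Mannor and N. Shimkin, ``Regret minimization in repeated matrix games with variable stage duration,'' \emph{Games and Economic Behavior}, 2008.
\bibitem{daniely} A. Daniely, A. Gonen, and S. Shalev-Shwartz, ``Strongly adaptive online learning,'' \emph{ICML}, 2015.
\end{thebibliography}

\end{document}
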